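# An Exchange Proof of the Linearization Bound for Competitive Facility Location with Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider users who choose among facilities according to a logit model with finite dispersion parameter, each facility being an $M/M/1/\infty$ queue whose spare capacity at equilibrium is bounded away from zero. Dan and Marcotte replace the entropy and queueing terms of the users' problem by $N_1$ and $N_2$ tangents, with equally spaced slopes covering the equilibrium values. They show that, for given locations and service rates, the demand captured by the leader changes by $O(1/N_1+1/N_2)$. We give a short, self-contained proof of this theorem. In place of variational inequalities and strong monotonicity, it compares two marginal costs at a single demand node. It applies to every optimal solution of the linear program, and yields an explicit constant.

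**Keywords:** Location, bilevel programming, logit equilibrium, queueing, piecewise linear approximation.

## 1 Introduction

### 1.1 Contribution of this paper

In the location model of [Dan and Marcotte, 2017], a firm selects sites and service rates, and users respond by settling into a logit equilibrium. The model is solved by replacing the users' convex program with a linear one. This step is justified by their Theorem 1: when buffers are infinite and waiting times are bounded, the error in the firm's objective is $O(1/N_1+1/N_2)$, where $N_1$ and $N_2$ are the numbers of tangents.

The aim of this paper is to prove that theorem more simply. The original proof establishes strong monotonicity of the gradient map, through an eigenvalue bound for the entropy term and a separate computation for the queueing term. It then adds two variational inequalities, applies the Cauchy–Schwarz inequality twice, and estimates two Euclidean norms. We retain only the fact that closely spaced tangents have accurate slopes. Our contributions, under the hypotheses of Section 2, are the following:

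- A proof that selects one demand node and two facilities by averaging, and reads the bound off one scalar inequality.
- The coverage of solutions that lie at a kink or outside the sampled range, for instance those with zero flows. The original proof does not treat these cases.
- A constant in which the number of facilities is replaced by 2. We also correct a factor $1/\theta$ and a demand factor in the original constants, and show by example that both corrections are needed.

Section 1.2 reviews related work, and Section 2 describes the model. The theorem is stated in Section 3 and illustrated in Section 4. Section 5 concludes, and the proofs are in Appendix A.

### 1.2 Literature review

Competitive location with logit users and queues was studied by [Marianov et al., 2008]. [Dan and Marcotte, 2017] make service rates endogenous, and express the equilibrium as a convex program in the manner of [Fisk, 1980]. Their linearization is related to that of [Gilbert et al., 2015], to whom they attribute the strong monotonicity of the entropy term. Their error analysis is an instance of the perturbation argument of [Dafermos and Nagurney, 1984], and is the only earlier proof of the theorem known to us. All numbers and constants quoted here refer to the 2017 report. We have not examined the online appendix of the journal version [Dan and Marcotte, 2019].

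Our main device is borrowed from the theory of congestion games. To compare two assignments, one separates the resources that gain load from those that lose it, and examines a user who moves from the second group to the first. [Orda et al., 1993] use such a partition to prove uniqueness of equilibrium on parallel links, and [Milchtaich, 2000] obtains a related uniqueness result for crowding games. [Cominetti et al., 2023] use the partition to prove monotonicity of loads in singleton games. Closest to our setting, [Bhattacharya and Makiranta, 2026] derive from it uniqueness and comparative statics for discrete choice under congestion. These arguments yield uniqueness or the sign of a change. What we add is a quantitative version, in which averaging produces a flow whose logarithm has increased by a definite amount.

Finally, testing optimality by a transfer between two variables is standard in convex resource allocation. Proximity between separable convex programs and their piecewise linear approximations is studied in general by [Hochbaum and Shanthikumar, 1990]. No result from these papers is used in our proof.

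## 2 The model

### 2.1 Preliminaries

Let $I$ be a finite set of demand nodes, with demands $d_i>0$, total demand $D=\sum_i d_i$, and extreme demands $d_{\min}$ and $d_{\max}$. Let $J$ be the finite set of sites. We fix a *design*, that is, a set $J^*\subseteq J$ of open facilities and their service rates $\mu_j\le\mu_{\max}$. The leader owns the facilities in $J_1^*\subseteq J^*$. The set of assignments is

$$X=\Big\{x\ge 0:\ \sum_{j\in J^*}x_{ij}=d_i\quad\forall i\in I\Big\}.$$

An assignment $x$ induces loads $\lambda_j=\sum_i x_{ij}$. Since buffers are infinite, no user is lost, and the leader's objective is

$$f(x)=\sum_{j\in J_1^*}\lambda_j .$$

The waiting time at facility $j$ is $w_j(\lambda_j)=1/(\mu_j-\lambda_j)$. Given travel times $t_{ij}$, a weight $\alpha\ge0$ and a parameter $0<\theta<\infty$, the *equilibrium* $x$ satisfies $\lambda_j<\mu_j$ and

$$x_{ij}=d_i\,\frac{e^{-\theta(t_{ij}+\alpha w_j(\lambda_j))}}{\sum_{k\in J^*}e^{-\theta(t_{ik}+\alpha w_k(\lambda_k))}}. \tag{1}$$

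Taking logarithms, we see that there are numbers $c_i$ such that

$$\tfrac1\theta\ln x_{ij}+t_{ij}+\alpha w_j(\lambda_j)=c_i\qquad\forall i\in I,\ \forall j\in J^*. \tag{2}$$

These are the optimality conditions of the strictly convex lower-level program

$$\min_{x\in X}\ \sum_{i,j}\Big[\tfrac1\theta\,x_{ij}\ln x_{ij}+t_{ij}x_{ij}\Big]-\alpha\sum_j\ln(\mu_j-\lambda_j).$$

We assume that the equilibrium exists and that, for constants $0<\psi<\mu_{\max}$ and $0<r<d_{\max}$, it satisfies

i. $\mu_j-\lambda_j\ge\psi$ for all $j\in J^*$;

ii. $x_{ij}\ge r$ for all $i\in I$ and $j\in J^*$.

Hypothesis (i) is that of Dan and Marcotte. Hypothesis (ii) only specifies where sampling begins, and does not restrict the instance. Indeed, (i) places all waiting times in $[1/\mu_{\max},1/\psi]$. By (1), hypothesis (ii) therefore holds for any $r\le d_{\min}r_{\min}$, where

$$r_{\min}=\frac1{|J^*|}\exp\Big(-\theta\big[\max t_{ij}-\min t_{ij}+\alpha(1/\psi-1/\mu_{\max})\big]\Big).$$

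Dan and Marcotte begin sampling at $r_{\min}$, which is a lower bound on the shares $x_{ij}/d_i$. Their choice is covered whenever it also bounds the flows, in particular when $d_{\min}\ge1$. Otherwise the error need not tend to zero (Section 4).

### 2.2 The linear approximation

Let $N_1,N_2\ge2$. Take samples $r=s_1<\dots<s_{N_1}=d_{\max}$ with equally spaced logarithms, and samples $\psi=q_1<\dots<q_{N_2}=\mu_{\max}$ with equally spaced reciprocals. The two spacings are

$$\Delta_1=\frac{\ln d_{\max}-\ln r}{N_1-1},\qquad \Delta_2=\frac{1/\psi-1/\mu_{\max}}{N_2-1}.$$

The functions $u\ln u$ and $-\ln(\mu_j-\lambda)$ are replaced by the maxima of their tangents at $u=s_n$ and $\lambda=\mu_j-q_n$, respectively:

$$\Phi(u)=\max_n\big\{u(\ln s_n+1)-s_n\big\},\qquad \bar W_j(\lambda)=\max_n\Big\{1-\ln q_n-\frac{\mu_j-\lambda}{q_n}\Big\}.$$

Writing $\bar\lambda_j=\sum_i\bar x_{ij}$, we obtain the linearized lower level

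$$\text{(LP)}\qquad\min_{\bar x\in X}\ \sum_{i,j}\Big[\tfrac1\theta\,\Phi(\bar x_{ij})+t_{ij}\bar x_{ij}\Big]+\alpha\sum_j\bar W_j(\bar\lambda_j).$$

## 3 Bound on the linearization error

Set $\ell=\Phi'-1$ and $\bar w_j=\bar W_j'$. These step functions are nondecreasing, since $\Phi$ and $\bar W_j$ are convex. This property and the next proposition hold whether one takes left or right derivatives.

**Proposition 1.** *We have $|\ell(u)-\ln u|\le\Delta_1$ for $r\le u\le d_{\max}$, and $|\bar w_j(\lambda)-w_j(\lambda)|\le\Delta_2$ for $\psi\le\mu_j-\lambda\le\mu_{\max}$.*

**Theorem 1.** *Fix a design whose equilibrium $x$ satisfies (i) and (ii). Then every optimal solution $\bar x$ of (LP) satisfies*

$$|f(\bar x)-f(x)|\ \le\ 2D\,(\Delta_1+\theta\alpha\Delta_2)\ \in\ O\Big(\frac1{N_1}+\frac1{N_2}\Big). \tag{3}$$

The proofs are given in Appendix A. The idea is as follows. Suppose that the facilities that gain load gain, in total, a fraction $\varepsilon$ of the demand. Then some node has multiplied its flow to one of them by at least $e^\varepsilon$, and has reduced its flow to a facility that lost load. This opens a gap of $\varepsilon/\theta$ between the two marginal costs, which congestion can only widen. At an optimum of (LP), the slope errors must be large enough to close it.

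We record three consequences.

- **Comparison of constants.** Inequality (82) of [Dan and Marcotte, 2017] states the bound $\theta d_{\max}|I||J|(\Delta_1+\alpha\Delta_2)$. Its derivation omits the factor $1/\theta$ in the slope of the entropy term. With that factor restored, the bound reads $d_{\max}|I||J|(\Delta_1+\theta\alpha\Delta_2)$. Since $D\le|I|d_{\max}$, inequality (3) implies the corrected bound whenever $|J|\ge2$, and with a single site there is no error. It also implies the printed bound whenever $|J|\ge 2$ and $\theta|J|\ge2$. For small $\theta$ the printed bound can fail (Section 4).

- **Optimal designs.** Consider a family of designs satisfying (i) and (ii) with common $r$, $\psi$ and $\mu_{\max}$, and let $E$ be the bound in (3). For each design, select any optimal solution of (LP). The true and approximate objectives differ by at most $E$ at every design, and hence so do their suprema. A design that maximizes the approximate objective over the family is thus within $2E$ of the true optimum over the family.

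- **Optimal locations.** If, in that family, the best true value for one set of locations exceeds that for every other set by more than $2E$, then such a maximizer uses those locations.

## 4 An illustrative case

Consider one node with unit demand and two facilities, one of which belongs to the leader. Travel times are zero, $\mu_1=\mu_2=\mu_{\max}=2$, $\psi=1$, and $r=r_{\min}$. The equilibrium is $(1/2,1/2)$. By symmetry and convexity, this point also solves (LP).

**The order $1/N_1$ is attained.** Let $\alpha=0$, so that $r=1/2$. The function $\Phi$ is affine up to its first kink

$$b=\frac{s_2-s_1}{\Delta_1}=\frac{e^{\Delta_1}-1}{2\Delta_1}\ \ge\ \frac12+\frac{\Delta_1}4 .$$

Hence $(b,1-b)$ solves (LP), with an error of at least $\Delta_1/4$ for every $\theta$.

**The factor $1/\theta$ is needed.** Let $\alpha=1$, $\theta=0.01$ and $N_1=N_2=2$, so that $r=e^{-0.005}/2$. The only kink of $\Phi$ is at $(1-r)/\ln(1/r)>0.7$, and that of $\bar W_j$ is at $2-2\ln2>0.6$. Hence $(0.6,0.4)$ solves (LP), with error $0.1$. The printed bound equals $0.02\,(\ln2+0.505)<0.025$.

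**The demand factor is needed.** Return to $\alpha=0$, add a second node with demand $1/2$ and zero travel times, and keep $r=r_{\min}=1/2$. Its equilibrium flows equal $1/4$, so (ii) fails. As $\Phi$ is affine on $[0,1/2]$, one solution of (LP) splits the first node evenly and sends all of the second to the leader. The error is $1/4$, whatever $N_1$ and $N_2$.

## 5 Conclusion and extensions

We have derived the linearization bound of Dan and Marcotte from a single transfer of flow. The queues enter the argument only through the monotonicity and the accuracy of their approximate waiting times.

Like the original, our proof concerns the linearization of the lower level with infinite buffers. It does not cover finite buffers, where the algorithm takes tangent planes of nonconvex functions. Nor does it cover the further approximation of bilinear terms in the mixed integer formulation. Bounding these two errors would be a natural next step.

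## References

[Bhattacharya and Makiranta, 2026] Bhattacharya, D. and Makiranta, M. (2026). Discrete choice under congestion: Equilibrium and welfare. arXiv:2611.07787.

[Cominetti et al., 2023] Cominetti, R., Dose, V., and Scarsini, M. (2023). Monotonicity of equilibria in nonatomic congestion games. arXiv:2308.00434.

[Dafermos and Nagurney, 1984] Dafermos, S. and Nagurney, A. (1984). Sensitivity analysis for the asymmetric network equilibrium problem. *Mathematical Programming*, 28(2):174–184.

[Dan and Marcotte, 2017] Dan, T. and Marcotte, P. (2017). Competitive facility location with selfish users and queues. Report CIRRELT-2017-46.

[Dan and Marcotte, 2019] Dan, T. and Marcotte, P. (2019). Competitive facility location with selfish users and queues. *Operations Research*, 67(2):479–497.

[Fisk, 1980] Fisk, C. (1980). Some developments in equilibrium traffic assignment. *Transportation Research B*, 14(3):243–255.

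[Gilbert et al., 2015] Gilbert, F., Marcotte, P., and Savard, G. (2015). A numerical study of the logit network pricing problem. *Transportation Science*, 49(3):706–719.

[Hochbaum and Shanthikumar, 1990] Hochbaum, D. S. and Shanthikumar, J. G. (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4):843–862.

[Marianov et al., 2008] Marianov, V., Ríos, M., and Icaza, M. J. (2008). Facility location for market capture when users rank facilities by shorter travel and waiting times. *European Journal of Operational Research*, 191(1):32–44.

[Milchtaich, 2000] Milchtaich, I. (2000). Generic uniqueness of equilibrium in large crowding games. *Mathematics of Operations Research*, 25(3):349–364.

[Orda et al., 1993] Orda, A., Rom, R., and Shimkin, N. (1993). Competitive routing in multiuser communication networks. *IEEE/ACM Transactions on Networking*, 1(5):510–521.

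## A Proofs of Proposition 1 and Theorem 1

**Proposition 1.** *We have $|\ell(u)-\ln u|\le\Delta_1$ for $r\le u\le d_{\max}$, and $|\bar w_j(\lambda)-w_j(\lambda)|\le\Delta_2$ for $\psi\le\mu_j-\lambda\le\mu_{\max}$.*

*Proof.* The maximum of the tangents lies between the convex function and each tangent, so it has the exact derivative at every sample. Between two consecutive samples, the exact and approximate derivatives are therefore nondecreasing with the same end values. These values differ by $\Delta_1$ in the first case and by $\Delta_2$ in the second. □

**Theorem 1.** *Fix a design whose equilibrium $x$ satisfies (i) and (ii). Then every optimal solution $\bar x$ of (LP) satisfies $|f(\bar x)-f(x)|\le2D(\Delta_1+\theta\alpha\Delta_2)$.*

*Proof.* Let $S=\{j:\bar\lambda_j\ge\lambda_j\}$, and write $\sum_{j\in S}(\bar\lambda_j-\lambda_j)=\varepsilon D$. The other facilities lose the same total amount, so $|f(\bar x)-f(x)|\le\varepsilon D$. We may assume that $\varepsilon>0$.

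Since $D=\sum_i d_i$, some node $i$ accounts for at least its share of the gain:

$$\sum_{j\in S}(\bar x_{ij}-x_{ij})\ \ge\ \varepsilon d_i\ \ge\ \varepsilon\sum_{j\in S}\bar x_{ij}.$$

Hence some $j\in S$ has $x_{ij}\le(1-\varepsilon)\bar x_{ij}\le e^{-\varepsilon}\bar x_{ij}$, and in particular $r\le\bar x_{ij}\le d_{\max}$. As the total flow from $i$ is unchanged, some $k\notin S$ has $\bar x_{ik}<x_{ik}$.

Moving a small amount of the flow of node $i$ from $j$ to $k$ cannot improve on $\bar x$. Thus, with left derivatives at $j$ and right derivatives at $k$,

$$\tfrac1\theta\,\ell(\bar x_{ij})+t_{ij}+\alpha\bar w_j(\bar\lambda_j)\ \le\ \tfrac1\theta\,\ell(\bar x_{ik})+t_{ik}+\alpha\bar w_k(\bar\lambda_k). \tag{4}$$

The step functions are nondecreasing, so Proposition 1, with (i) and (ii), gives

$$\begin{aligned}
\ell(\bar x_{ij})&\ge\ln\bar x_{ij}-\Delta_1\ge\ln x_{ij}+\varepsilon-\Delta_1, &\qquad \bar w_j(\bar\lambda_j)&\ge\bar w_j(\lambda_j)\ge w_j(\lambda_j)-\Delta_2,\\
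\ell(\bar x_{ik})&\le\ell(x_{ik})\le\ln x_{ik}+\Delta_1, &\qquad \bar w_k(\bar\lambda_k)&\le\bar w_k(\lambda_k)\le w_k(\lambda_k)+\Delta_2 .
\end{aligned}$$

Substituting into (4) and using (2), we obtain

$$c_i+\frac{\varepsilon-\Delta_1}{\theta}-\alpha\Delta_2\ \le\ c_i+\frac{\Delta_1}{\theta}+\alpha\Delta_2,$$

that is, $\varepsilon\le2(\Delta_1+\theta\alpha\Delta_2)$. □

The same proof applies if (i), (ii) or both are also imposed as constraints in (LP). The transfer remains feasible, because $\bar x_{ij}>x_{ij}\ge r$ and $\bar\lambda_k<\lambda_k\le\mu_k-\psi$.
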